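# Hidden Supermodularity in Distributionally Robust Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the worst-case signed Choquet integral of a non-linear function of a random vector under multivariate Wasserstein or Bregman-Wasserstein uncertainty. For inverse-S-shaped distortions, this problem is convex neither in distributions nor in quantile functions. We show that its Lagrangian is nevertheless a supermodular maximization problem over functions of one variable. It can therefore be solved globally, in time polynomial in the input and the inverse accuracy, whenever single scenarios can be stressed efficiently. This yields the smallest upper bound on the worst-case risk that is concave in the transport budget, and the bound is exact wherever it is not affine. We also prove that the remaining gap cannot be closed efficiently. Unless FPT = W[1], the worst-case risk at a prescribed radius admits a fully polynomial approximation scheme if and only if the (regular) distortion is piecewise concave.

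**Keywords:** distributionally robust optimization, Wasserstein distance, Bregman-Wasserstein divergence, signed Choquet integral, supermodularity

## 1. Introduction

The inner problem of risk-aware distributionally robust optimization (DRO) is

$$
\sup_{Z\in\mathcal U(X)}\rho\big(g(Z)\big), \tag{1}
$$

where $X$ is a reference vector of risk factors, $\mathcal U(X)$ is an optimal transport ball around it, $g$ is an aggregation function, and $\rho$ is a risk functional. When $\rho$ is the expected value, duality and convex reformulations are available (Mohajerin Esfahani and Kuhn 2018, Blanchet and Murthy 2019), as are fast oracle-based algorithms (Chen et al. 2026). Kuhn et al. (2025) survey the extensions to convex risk measures and chance constraints. The variant in which transport is penalized rather than constrained is studied by Sinha et al. (2018) and Bartl et al. (2020).

Many criteria of interest are not convex. A leading example is the Choquet integral with an inverse-S-shaped distortion (Tversky and Kahneman 1992). For linear $g$, a Wasserstein ball projects onto a univariate ball (Mao et al. 2026), where the problem is convex in the quantile function. The univariate problem has now been solved for general distortions by Liu, Wang and Wang (2026) for Wasserstein balls, and by Liu, Vanduffel and Bernard (2026) for Bregman-Wasserstein (BW) balls. Jin et al. (2025) treat rank-dependent models in which only the probabilities of finitely many outcomes are uncertain.

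For non-linear $g$, convexity in the quantile function is lost as well. Tam and Pesenti (2025) therefore enclose (1) between two univariate problems. Their bounds separate as $g$ moves away from linearity, which leaves open whether (1) itself can be computed.

We show that the answer is determined by the shape of the distortion. Our main contribution is an exchange property of transport plans. It shows that the penalized problem is supermodular after a change of variables, provided the distortion has at most one convex arc. To our knowledge, this gives the first polynomial-time method with a global guarantee for general inverse-S-shaped distortions and non-linear aggregation. The resulting upper bound on (1) is never larger than those obtained from univariate Wasserstein or BW balls. Our second contribution is that a single convex arc makes (1) intractable at a prescribed radius.

Section 2 introduces the setting and states the main theorem. Section 3 reduces the problem to a network, Section 4 proves supermodularity, and Section 5 proves hardness. The appendix treats general reference distributions.

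## 2. Multivariate Transport Uncertainty

Let $\mathcal X\subseteq\mathbb R^n$ be a Borel set. Let $g:\mathcal X\to[0,1]$ and $c:\mathcal X^2\to[0,\infty)$ be continuous, with $c(x,x)=0$. Unbounded $g$ are discussed in Remark 1. We write

$$
\mathcal C(Z,X):=\inf\big\{\mathbb E[c(Z',X')]\ \big|\ Z'\overset d=Z,\ X'\overset d=X\big\}.
$$

The cost $c(z,x)=\|z-x\|^p$ gives the $p$-th power of the Wasserstein distance, and a Bregman divergence gives the BW divergence. For $h:[0,1]\to\mathbb R$ with $h(0)=0$, the signed Choquet integral (Wang et al. 2020) of a random variable $Y\in[0,1]$ is

$$
I_h(Y):=\int_0^1h\big(\mathbb P(Y\ge t)\big)\,dt .
$$

For a budget $\varepsilon>0$ and a multiplier $\lambda>0$, define

$$
v(\varepsilon):=\sup_{\mathcal C(Z,X)\le\varepsilon}I_h(g(Z)),\qquad
w(\lambda):=\sup_Z\big\{I_h(g(Z))-\lambda\,\mathcal C(Z,X)\big\},
$$

$$
\bar v(\varepsilon):=\inf_{\lambda>0}\{\lambda\varepsilon+w(\lambda)\}.
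$$

The function $v$ is bounded and non-decreasing, and $w(\lambda)=\sup_\varepsilon\{v(\varepsilon)-\lambda\varepsilon\}$. Hence $\bar v$ is the least concave majorant of $v$ on $(0,\infty)$.

**Definition 1 (Regular distortion).** The distortion function $h$ is *regular* if the following hold.

i) There are $L>0$ and $\alpha\in(0,1]$ with $|h(u)-h(u')|\le L|u-u'|^\alpha$, and $h$ can be evaluated in time polynomial in the number of bits.

ii) The interval $[0,1]$ splits into $r<\infty$ subintervals, called pieces. On each piece, either $h$ is concave, or $h$ is convex and is $C^3$ with $h''>0$ on some subinterval.

A piece of the second kind is a *convex arc*. We always use a partition with the fewest convex arcs.

Concave and piecewise linear distortions have no convex arc. Smooth inverse-S-shaped and S-shaped distortions have one. We do not assume that $h$ is monotone.

By Jensen's inequality,

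$$
|I_h(Y)-I_h(Y')|\le L\,\big(\mathbb E|Y-Y'|\big)^\alpha . \tag{2}
$$

Replacing $Z$ by $X$ with probability $\eta$ multiplies the expected cost by $1-\eta$. Therefore

$$
v\big((1-\eta)\varepsilon\big)\ge v(\varepsilon)-L\eta^\alpha . \tag{3}
$$

In particular, $v$ is continuous, and $v(\varepsilon)$ is also the supremum over couplings with $\mathbb E[c(Z,X)]\le\varepsilon$. We call $\mathbb E[c(Z,X)]$ the *cost* of a coupling and $I_h(g(Z))$ its *risk*.

Our only computational assumption on $g$ and $c$ is that a single scenario can be stressed.

**Assumption 1.** Given $x\in\mathcal X$ and $\eta,\xi>0$, one can compute a finite set $\mathcal M(x)\ni x$, together with the values of $g$ and $c(\cdot,x)$ on it, such that every $z\in\mathcal X$ has a $z'\in\mathcal M(x)$ with

$$
|g(z')-g(z)|\le\eta\quad\text{and}\quad c(z',x)\le c(z,x)+\xi .
$$

The time required is polynomial in the input size, $1/\eta$ and $\log(1/\xi)$. If $h$ is non-decreasing, the first inequality may be weakened to $g(z')\ge g(z)-\eta$.

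Suppose that $\mathcal X$ and $c(\cdot,x)$ are convex. Then $\mathcal M(x)$ is found by solving one convex program per loss level and piece of $g$ in two cases: when $g$ is affine on each of a list of polyhedra, and when $h$ is non-decreasing and $g$ is a truncated maximum of finitely many concave functions. For separable $g$ and $c$ on a product domain, the univariate sets can be combined by a knapsack recursion over the coordinates.

We call a quantity *efficiently computable* if it can be found within additive error $\delta$ in time polynomial in the input size and $1/\delta$. The distortion is fixed, while $\varepsilon$ or $\lambda$ is part of the input.

**Theorem 1 (Tractability of worst-case risks).** *Let $h$ be regular, let Assumption 1 hold, and let $X$ be finitely supported with rational probabilities.*

*i) If $h$ has no convex arc, then $v(\varepsilon)$ is efficiently computable.*

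*ii) If $h$ has at most one convex arc, then $w(\lambda)$ and $\bar v(\varepsilon)$ are efficiently computable.*

*iii) If $h$ has a convex arc, then $v(\varepsilon)$ is not efficiently computable unless* FPT = W[1]*.*

*The algorithms for $v$ and $w$ also return $\delta$-optimal couplings. For arbitrary $X$, the values in i) and ii) are efficiently computable with probability $1-\beta$ from independent samples. The number of samples is polynomial in $1/\delta$ and $\log(1/\beta)$, and does not depend on $n$, $g$, $c$ or $X$.*

Part i) is a direct consequence of discretization. The substance of the theorem lies in ii) and iii).

**Remark 1 (Unbounded aggregation).** Let $g$ be real-valued and Lipschitz, let $c(z,x)=\|z-x\|^p$ with $\alpha p>1$, and let $\mathbb E|g(X)|^p<\infty$. By Markov's inequality, truncating $g$ at $\pm B$ changes the risk of any $Z$ with $\mathcal C(Z,X)\le\varepsilon$ by at most

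$$
\frac{2L}{\alpha p-1}\Big(2^{p-1}\big(\mathbb E|g(X)|^p+\mathrm{Lip}(g)^p\,\varepsilon\big)\Big)^\alpha B^{1-\alpha p}.
$$

This error is concave in $\varepsilon$, so it also bounds the change in $\bar v$. Hence the algorithms for $v$ and $\bar v$ apply after truncation and rescaling, with additional polynomial dependence on the displayed moment bound.

## 3. Reduction to a Network Problem

In this section, we replace couplings by flows in a network. The dimension $n$ and the functions $g$ and $c$ enter the network only through its arc costs.

### 3.1. Plans

Suppose that $X$ has $M$ atoms. Fix an integer $K$ and set $N:=MK$. List each atom of probability $P$ exactly $\lfloor NP\rfloor$ times, and complete the list to $x_1,\dots,x_N$ with copies of any atom. Apply Assumption 1 with $\eta=1/K$, and define

$$
c_{ik}:=\tfrac1N\min\big\{c(z,x_i)\ \big|\ z\in\mathcal M(x_i),\ \lfloor Kg(z)\rfloor=k\big\},\qquad k=0,\dots,K,
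$$

where $\min\emptyset=\infty$. Let $H$ be the linear interpolation of $s\mapsto h(s/N)/K$ between the integers $0,\dots,N$.

**Definition 2 (Plan).** A *plan* is a matrix $y\ge0$ with $\sum_ky_{ik}=1$ for all $i$, and $y_{ik}=0$ whenever $c_{ik}=\infty$. We set

$$
s_k(y):=\sum_{i}\sum_{l\ge k}y_{il},\qquad R(y):=\sum_{k=1}^KH\big(s_k(y)\big),\qquad C(y):=\sum_{i,k}c_{ik}y_{ik}.
$$

Plans are flows in the following network. Each scenario node $i$ supplies one unit, and the arc from $i$ to the level node $k$ carries $y_{ik}$. The arc $e_k$ from level $k$ to level $k-1$ carries $s_k(y)$. Level $0$ absorbs all $N$ units.

We use three standard facts on flows (Ahuja et al. 1993).

1. A flow polytope with integer supplies and bounds has integer vertices.
2. A sum of concave piecewise linear arc profits with integer breakpoints can be maximized over integer flows in polynomial time.
3. An integer vector on the arcs is a sum of unit cycles and unit paths, each of which agrees with it in sign on every arc used. The paths join nodes at which the vector is not conserved.

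**Lemma 1 (Discretization).** *Let $\tau:=4LK^{-\alpha}$.*

*i) Every plan $y$ yields a coupling with cost at most $C(y)$ and risk at least $R(y)-\tau$.*

*ii) For every coupling with finite cost $\varepsilon$, there is an integer plan $y$ with $C(y)\le\varepsilon+\xi$ and $R(y)\ge I_h(g(Z))-\tau$.*

**Proof.** The law of $X$ and the uniform law on the list share a common part of mass at least $1-1/K$. To convert a coupling for one law into a coupling for the other, keep its transition kernel on the common part and leave the remaining mass in place. This does not increase the cost, and by (2) it changes the risk by at most $LK^{-\alpha}$. We may therefore work with the uniform law.

For i), send $x_i$ with probability $y_{ik}$ to the point that defines $c_{ik}$. Rounding the loss down to a multiple of $1/K$ changes the risk by at most $LK^{-\alpha}$. The rounded loss has risk $\sum_kh(s_k/N)/K$, which is within $LN^{-\alpha}$ of $R(y)$.

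For ii), replace $Z$ by a point of $\mathcal M(X)$ as in Assumption 1 and round the loss down. This lowers the risk by at most $2LK^{-\alpha}$, and defines a plan $y^0$ with $C(y^0)\le\varepsilon+\xi$. By Fact 1, there is an integer plan $y$ with $C(y)\le C(y^0)$ and $\lfloor s_k(y^0)\rfloor\le s_k(y)\le\lceil s_k(y^0)\rceil$ for all $k$. This loses at most a further $LN^{-\alpha}$. ∎

### 3.2. Piecewise Concave Distortions

The pieces of $h$ induce a partition of $\{0,\dots,N\}$ into at most $r$ integer intervals, on each of which $H$ has the shape of the corresponding piece. A *pattern* assigns one of these intervals to each level $k\geq1$, in non-increasing order. A plan *follows* the pattern if each $s_k$ lies between the endpoints of its assigned interval. There are at most $(K+1)^{r-1}$ patterns, and every integer plan follows one.

We treat $H$ and the partition as known rational data. To justify this, compute the values of $H$ to within $\tau/K$. For each of the polynomially many partitions, search by linear programming for a sequence of the required shape within $\tau/K$ of the computed values. At least one search succeeds, and using its output changes $R$ by at most $2\tau$.

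**Proof of Theorem 1 i).** Take $\xi=\varepsilon/K$. For each pattern, maximize $R$ over the plans that follow it and satisfy $C\le\varepsilon$. Since $H$ is concave and piecewise linear on each interval, this is a linear program. By Lemma 1 and (3), the largest of the optimal values lies in $[v(\varepsilon)-2\tau,\,v(\varepsilon)+\tau]$, and its plan yields a $3\tau$-optimal coupling. It suffices to take $K$ of order $(L/\delta)^{1/\alpha}$. ∎

## 4. DRO with One Convex Arc

We now solve the problem

$$
\max\big\{R(y)-\lambda C(y)\ \big|\ y\text{ is an integer plan}\big\} \tag{4}
$$

exactly. Two extreme cases are classical. For concave $h$, (4) is a flow problem. For convex $h$, the objective is supermodular in the vector of levels assigned to the scenarios, because a convex function of cardinality is supermodular (Lovász 1983). An inverse-S-shaped distortion has neither structure. We show that supermodularity returns once the convex arc is dualized and the plan is optimized out.

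### 4.1. The Exchange Property

Fix a pattern, and suppose that the set $\mathcal Y$ of integer plans following it is non-empty. Let $[\underline s,\overline s]$ be the interval that corresponds to the convex arc, and let $\mathcal K=\{k_1,\dots,k_2\}$ be the levels assigned to it. If $\mathcal K$ is empty or $\underline s=\overline s$, then Fact 2 already optimizes over $\mathcal Y$, so we exclude these cases. Define

$$
G(y):=\sum_{k\in\{1,\dots,K\}\setminus\mathcal K}H\big(s_k(y)\big)-\lambda C(y).
$$

**Lemma 2 (Exchange property).** *For any $y,y'\in\mathcal Y$, there are $y^\vee,y^\wedge\in\mathcal Y$ such that*

*i) $y^\vee+y^\wedge=y+y'$,*

*ii) $s_k(y^\vee)\ge\max\{s_k(y),s_k(y')\}$ for all $k\in\mathcal K$, and*

*iii) $G(y^\vee)+G(y^\wedge)\ge G(y)+G(y')$.*

**Proof.** The arcs $e_k$, $k\in\mathcal K$, form a directed path, which we call the *spine*. Using two new nodes, insert one arc in series immediately before $e_{k_2}$ and another immediately after $e_{k_1}$. These two *guard arcs* are not part of the spine. They carry $s_{k_2}$ and $s_{k_1}$, and we give both the bounds $[\underline s,\overline s]$.

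Flow conservation and $y_{ik}\ge0$ imply that $s_{k_2}\le s_k\le s_{k_1}$ for $k\in\mathcal K$. All bounds on the spine are therefore redundant. Thus $\mathcal Y$ consists of the integer vectors that satisfy the node balances and the bounds on the arcs *off* the spine. Within these bounds, $G$ is a sum of concave functions of the flows on those arcs.

View $y$ and $y'$ as flows, so that $d:=y'-y$ is a circulation. Its restriction to the arcs off the spine is conserved at every node outside the spine. By Fact 3, this restriction is a sign-compatible sum of unit cycles and of unit paths whose endpoints are spine nodes.

Close each such path with the segment of the spine between its endpoints. Together with the cycles, this gives circulations $d^1,\dots,d^J$. Their sum agrees with $d$ off the spine. It also agrees with $d$ on the spine, since a path supports no non-zero circulation.

A closing segment runs along the spine in a single direction. Hence each $d^j$ is either non-negative on the whole spine or non-positive on the whole spine. Let $d^+$ be the sum of those of the first kind, let $d^-:=d-d^+$, and set

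$$
y^\vee:=y+d^+=y'-d^-,\qquad y^\wedge:=y+d^-=y'-d^+ .
$$

Properties i) and ii) follow from these expressions. By sign compatibility, on every arc off the spine both new flows lie between the flows of $y$ and $y'$. Therefore $y^\vee,y^\wedge\in\mathcal Y$. On each such arc, the two new flows also have the same sum as the old ones, so concavity gives iii). ∎

Splitting a flow decomposition by sign goes back to Gale and Politof (1981); see also Granot and Veinott (1985) and Murota and Shioura (2005). Their complementarity results concern arcs that every simple cycle orients in the same way. The arcs of the spine need not have this property, which is why we remove the spine before decomposing.

For $\theta\in\mathbb R^{\mathcal K}$, define

$$
V(\theta):=\max_{y\in\mathcal Y}\Big\{\sum_{k\in\mathcal K}\theta_k\,s_k(y)+G(y)\Big\}.
$$

The vector $\theta$ can be read as the increments of a utility function of the aggregate loss. Let $\Theta$ be the set of slopes of $H$ on $[\underline s,\overline s]$, and let $H^*(\vartheta):=\max_{\underline s\le s\le\overline s}\{\vartheta s-H(s)\}$.

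**Theorem 2 (Hidden supermodularity).** *The function $V$ is supermodular, that is,*

$$
V(\theta\vee\theta')+V(\theta\wedge\theta')\ge V(\theta)+V(\theta'),
$$

*where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Moreover,*

$$
\max_{y\in\mathcal Y}\{R(y)-\lambda C(y)\}=\max_{\theta\in\Theta^{\mathcal K}}\Big\{V(\theta)-\sum_{k\in\mathcal K}H^*(\theta_k)\Big\}. \tag{5}
$$

*Consequently, (4) can be solved exactly in time polynomial in $N$, $K$ and the length of the data, for arbitrary costs $c_{ik}$.*

**Proof.** Let $y$ and $y'$ attain $V(\theta)$ and $V(\theta')$, and take $y^\vee,y^\wedge$ from Lemma 2. If $\theta_k\ge\theta_k'$, then i) and ii) give

$$
\theta_ks_k(y^\vee)+\theta'_ks_k(y^\wedge)-\theta_ks_k(y)-\theta'_ks_k(y')=(\theta_k-\theta_k')\big(s_k(y^\vee)-s_k(y)\big)\ge0 .
$$

The case $\theta_k<\theta'_k$ is symmetric. Sum over $k$, add iii), and use $y^\vee$ and $y^\wedge$ as candidates for $V(\theta\vee\theta')$ and $V(\theta\wedge\theta')$. This proves supermodularity.

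By convexity, $H(s)=\max_{\vartheta\in\Theta}\{\vartheta s-H^*(\vartheta)\}$ on $[\underline s,\overline s]$. Exchanging the two maxima gives (5). It also shows that a plan attaining $V$ at an optimal $\theta$ is optimal.

Subtracting a separable function preserves supermodularity. Identify $\theta\in\Theta^{\mathcal K}$ with the set $\{(k,\vartheta)\in\mathcal K\times\Theta\mid\vartheta\le\theta_k\}$. These sets form an explicitly described family that is closed under unions and intersections, on a ground set of size at most $KN$. A supermodular function on such a family can be maximized in polynomial time from its values (Grötschel et al. 1981, Schrijver 2000). Each value of $V$ is computed by Fact 2. Repeating this for all patterns solves (4). ∎

**Proof of Theorem 1 ii).** Take $\xi\le\tau/\lambda$. By Lemma 1, the value of (4) lies in $[w(\lambda)-2\tau,\,w(\lambda)+\tau]$, and an optimal plan yields a $3\tau$-optimal coupling. Theorem 2 then gives the claim for $w$.

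The function $w$ is non-increasing and takes values in $[-L,L]$. Hence, restricting the infimum that defines $\bar v(\varepsilon)$ to the points $\lambda=j\delta/\varepsilon$, for integers $1\le j\le\lceil2L/\delta\rceil+1$, raises it by at most $\delta$. This gives the claim for $\bar v$. ∎

### 4.2. The Sharp Concave Bound

Next, we describe what the computable function $\bar v$ says about the original problem.

**Proposition 1 (Sharpness).**

*i) The bound $\bar v$ is no larger than any upper bound on $v$ that has, for all $\varepsilon>0$, the form*

$$
\sup\Big\{I_h(Y)\ \Big|\ \int_0^1\kappa\big(F_Y^{-1}(u),F^{-1}_{g(X)}(u)\big)\,du\le\varepsilon\Big\},
$$

*with $\kappa$ convex in its first argument. It is also no larger than the bound obtained by replacing $h$ with its least concave majorant.*

*ii) We have $v(\varepsilon)=\bar v(\varepsilon)$ unless $\bar v$ is affine on a neighbourhood of $\varepsilon$.*

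*iii) If a coupling with cost $\varepsilon>0$ is $\delta$-optimal for $w(\lambda)$, then*

$$
I_h(g(Z))\le v(\varepsilon)\le\bar v(\varepsilon)\le I_h(g(Z))+\delta .
$$

**Proof.** Both bounds in i) are concave in $\varepsilon$. For the first, take convex combinations of quantile functions, in which $I_h$ is linear. For the second, take mixtures of couplings. Both therefore dominate the least concave majorant.

For ii), suppose that $v(\varepsilon)<\bar v(\varepsilon)$. By continuity, the chord of $\bar v$ over a small interval around $\varepsilon$ lies above $v$ on that interval. Outside the interval, the extended chord lies above $\bar v$. The extended chord is thus a concave majorant of $v$, so it coincides with $\bar v$ on the interval.

Part iii) follows from $\bar v(\varepsilon)\le\lambda\varepsilon+w(\lambda)$, as in Everett (1963). ∎

Part i) covers the Lipschitz, Mahalanobis and composable-generator upper bounds of Tam and Pesenti (2025). In particular, $\bar v$ is exact whenever one of them is. By part iii), each run of the algorithm solves the multivariate problem (1), to accuracy $\delta$, at the budget that it spends. The following example shows that some budgets can be skipped.

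**Example 1.** Let $n=1$, $X=0$, $c(z,x)=|z-x|$, $g(z)=\min\{(z-1)_+,1\}$ and $h(u)=u^2$. Writing $s(t)=\mathbb P(g(Z)\ge t)$, the budget implies $s(0+)+\int_0^1s\le\varepsilon$. Hence

$$
\int_0^1s^2\le s(0+)\int_0^1s\le\varepsilon^2/4 .
$$

For $\varepsilon\le2$, equality is attained by moving mass $\varepsilon/2$ to $z=2$. On this range $v(\varepsilon)=\varepsilon^2/4$ and $\bar v(\varepsilon)=\varepsilon/2$, whereas the Lipschitz upper bound is $\varepsilon$.

## 5. Hardness at a Prescribed Radius

In this section, we prove the following stronger form of Theorem 1 iii). Its instances satisfy Assumption 1, and their aggregation functions are payoffs of portfolios of long and short calls on one asset.

**Theorem 3 (Hardness).** *Fix a regular $h$ with a convex arc and a rational $p\ge1$. Consider instances of size $S$ with $n=1$, $c(z,x)=|z-x|^p$, finitely supported $X$ and piecewise linear $g$. Then $v(\varepsilon)$ cannot be computed within $\delta$*

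*i) in time polynomial in $S$ and $\log(1/\delta)$, unless* P = NP*;*

*ii) in time polynomial in $S$ and $1/\delta$, unless* FPT = W[1]*;*

*iii) in time $(S/\delta)^{o(\log(S/\delta))}$, unless the Exponential Time Hypothesis (ETH) fails.*

We reduce from the following *selection problem*. We are given integers $q,m\ge2$ and tables $E_{ij}:[m]^2\to\{0,1\}$ for $1\le i<j\le q$, where $[m]:=\{1,\dots,m\}$. The question is whether some $\sigma\in[m]^q$ satisfies $E_{ij}(\sigma_i,\sigma_j)=1$ for all $i<j$.

A quantity is *moderate* if its absolute value is at most $(2^qm)^C$, for a constant $C$ that depends only on $h$ and $p$. For a small parameter $\mu$, the notation $O(\mu)$ hides a moderate factor independent of $\mu$.

### 5.1. An Interval Problem

For $\sigma\in[m]^{2q}$ and $j\le q$, let $\Delta_j:=m+1-\sigma_j-\sigma_{q+j}$, and define

$$
\Psi(\sigma):=\sum_{i<j\le q}\big(E_{ij}(\sigma_i,\sigma_j)+2\sigma_i\Delta_j\big)-(2qm+1)\sum_{j\le q}\Delta_j^2 .
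$$

The terms involving a non-zero $\Delta_j$ contribute at most $-1$ in total. Hence $\max\Psi=\binom q2$ if the selection problem has a solution, and $0\le\max\Psi\le\binom q2-1$ otherwise.

The function $\Psi$ is a sum of functions of two variables. Each has non-positive mixed second differences, because those of $E_{ij}$ are at most $2$ and those of $-2\sigma_i\sigma_j$ equal $-2$. Expand each function in its mixed differences, and use $\mathbf 1_{\sigma_j>l'}=1-\mathbf 1_{\sigma_j\le l'}$. This gives

$$
\Psi(\sigma)=\sum_{i=1}^{2q}\psi_i(\sigma_i)+\sum_{e=(i,l,j,l')}W_e\,\mathbf 1_{\sigma_i\ge l}\,\mathbf 1_{\sigma_j\le l'}, \tag{6}
$$

where $i<j$ in every tuple $e$, the $\psi_i$ take moderate integer values, and the $W_e$ are moderate positive integers.

We encode (6) using *items*. Item $b$ has an interval $J_b=(\underline t_b,\overline t_b]\subseteq(0,T]$, a capacity $\kappa_b$ and a coefficient $\beta_b$. For $0\le y_b\le\kappa_b$, let

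$$
\phi_y:=\sum_by_b\mathbf 1_{J_b},\qquad Q(y):=\int_0^T\phi_y^2\,dt+\sum_b\beta_by_b .
$$

Set $T:=2qm+1$ and $a_i:=16^q+2^{i-1}$ for $i\in[2q]$. For $\mu\in(0,1]$, we use three kinds of items.

- The *heavy* item $(i,l)\in[2q]\times[m]$ has the unit interval with right endpoint $(i-1)m+l$, capacity $a_i$ and coefficient $-a_i+\mu\psi_i(l)/a_i$.
- The *light* item $e=(i,l,j,l')$ has the interval from the left end of item $(i,l)$ to the right end of item $(j,l')$. Its capacity is $\mu W_e$ and its coefficient is $1-2A_e$, where $A_e:=a_i+\dots+a_j$.
- The *slack* item has the interval $(T-1,T]$, coefficient $0$ and capacity $\mu B$, where $B:=\sum_eW_e|J_e|$.

Finally, let $A:=\sum_ia_i+\mu B$ and $Q^*:=\max\{Q(y)\mid 0\le y\le\kappa,\ \int\phi_y=A\}$.

**Lemma 3.** *For a sufficiently large moderate $1/\mu$,*

$$
\mu\max\Psi\le Q^*\le\mu\big(\max\Psi+\tfrac14\big).
$$

**Proof.** Write $\phi_y=\phi^{\mathrm h}+\phi^{\mathrm o}$, where $\phi^{\mathrm h}$ collects the heavy items. Then

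$$
\begin{aligned}
Q(y)={}&-\sum_{i,l}y_{il}(a_i-y_{il})+\mu\sum_{i,l}\psi_i(l)\frac{y_{il}}{a_i}\\
&+\sum_ey_e\Big(2\int_{J_e}\phi^{\mathrm h}-2A_e+1\Big)+\int(\phi^{\mathrm o})^2 .
\end{aligned}\tag{7}
$$

We say that the heavy items *encode* $\sigma$ if $y_{il}=a_i\mathbf 1_{l=\sigma_i}$. In that case, the bracket in (7) equals $1$ if $\sigma_i\ge l$ and $\sigma_j\le l'$, and is negative otherwise. By (6), the maximum of the two middle terms over the light items is then $\mu\Psi(\sigma)$. The slack item can always be chosen so that $\int\phi_y=A$. This proves the lower bound.

Now let $y$ be optimal. We have $Q(y)\ge0$, and the last three terms of (7) are $O(\mu)$. Hence every $y_{il}$ is within $O(\mu)$ of $0$ or $a_i$. Round the heavy items accordingly, and let $n_i$ be the number of items in group $i$ that are rounded up. By the constraint, the integers $\sum_in_ia_i$ and $\sum_ia_i$ differ by $O(\mu)$. For small $\mu$ they are therefore equal:

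$$
16^q\sum_in_i+\sum_in_i2^{i-1}=2q\cdot16^q+2^{2q}-1 .
$$

This forces $\sum_in_i\le2q$, and thus $\sum_in_i2^{i-1}\le q4^q<16^q$. Consequently, $\sum_in_i=2q$ and $\sum_in_i2^{i-1}=2^{2q}-1$. A sum of $2q$ powers of two has $2q$ ones in its binary expansion only if the powers are distinct. Hence $n_i=1$ for all $i$, and the rounded heavy items encode some $\sigma$.

Rounding changes the two middle terms of (7) by $O(\mu^2)$. The first term is non-positive and the last is $O(\mu^2)$. Thus $Q^*\le\mu\Psi(\sigma)+O(\mu^2)$, which gives the upper bound. ∎

### 5.2. Embedding into a Wasserstein Ball

We realize $Q$ as the second-order term of the risk around a point of the convex arc.

**Proof of Theorem 3.** Fix $\mu$ as in Lemma 3. Choose a rational $u_*\in(0,1)$ near which $h$ is $C^3$, such that

$$
h_1:=h'(u_*)\ne0\quad\text{and}\quad h_2:=\tfrac12h''(u_*)>0 .
$$

We may assume that $h_1>0$. Indeed, $I_h(1-Y)=h(1)+I_{\tilde h}(Y)$ for $\tilde h(u):=h(1-u)-h(1)$, and passing to $\tilde h$ reverses the sign of the first derivative but not that of the second. Let $\omega>0$ be a small rational, to be fixed below.

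*Step 1: The loss distribution.* The reference has one atom of probability $\omega\kappa_b$ and loss $\underline t_b/T$ for each item $b$. It also has an atom of probability $u_*$ with loss $1$, and an atom with the remaining probability and loss $0$.

Suppose that mass $\omega y_b$ of each atom $b$ is lifted to the loss $\overline t_b/T$. With $\chi(t):=\sum_b\kappa_b\mathbf 1_{t\le\underline t_b}$, the resulting risk is

$$
\Lambda(y):=\frac1T\int_0^Th\big(u_*+\omega(\chi+\phi_y)\big)\,dt .
$$

For small $\omega$, the argument of $h$ stays in a fixed neighbourhood of $u_*$ on which $h$ is increasing and $C^3$. Define the unit costs

$$
C_b:=|J_b|+\omega\,\frac{h_2}{h_1}\Big(2\int_{J_b}\chi\,dt-\beta_b\Big),
$$

which exceed $1/2$ for small $\omega$. Taylor's theorem gives, uniformly over $0\le y\le\kappa$,

$$
T\Lambda(y)=T\Lambda(0)+\omega h_1\sum_bC_by_b+\omega^2h_2\,Q(y)+O(\omega^3). \tag{8}
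$$

Let $\Lambda^*$ be the maximum of $\Lambda$ over this box subject to $\sum_bC_by_b\le A$. Note that $A\ge1$, that $\int\phi_\kappa\ge A+1$, and that $\sum_bC_by_b=\int\phi_y+O(\omega)$. Since $\Lambda$ is increasing, the constraint may be taken as an equality.

A point of the box on either of the hyperplanes $\sum_bC_by_b=A$ and $\int\phi_y=A$ reaches the other by a move of length $O(\omega)$ towards $0$ or $\kappa$. As $Q$ has a moderate Lipschitz constant on the box, (8) yields

$$
T\Lambda^*=T\Lambda(0)+\omega h_1A+\omega^2h_2\,Q^*+O(\omega^3). \tag{9}
$$

*Step 2: The aggregation function.* Set $\xi:=\omega^3$ and $D:=1/\xi$. Choose rationals $d_b\in[C_b^{1/p},C_b^{1/p}+\xi]$, and place the atoms on the real line at spacing $3D$.

Within distance $D$ of the atom $x_b$, let $g$ equal $\underline t_b/T$ to the left of $x_b+d_b$, equal $\overline t_b/T$ to the right of $x_b+d_b+\xi$, and be linear in between. Within distance $D$ of the two remaining atoms, let $g$ equal $1$ and $0$, respectively. Interpolate linearly between these neighbourhoods, and extend $g$ by constants. We claim that, for $\varepsilon:=\omega A\le1$,

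$$
v(\varepsilon)=\Lambda^*+O(\omega^3). \tag{10}
$$

For the lower bound, let $y$ attain $\Lambda^*$. We have $(d_b+\xi)^p\le(1+\xi')C_b$ for all $b$, with some $\xi'=O(\xi)$. Moving mass $\omega y_b/(1+\xi')$ from $x_b$ to $x_b+d_b+\xi$ is therefore feasible, and has risk $\Lambda^*-O(\xi)$.

For the upper bound, take a coupling with cost at most $\varepsilon$. By Markov's inequality, mass at most $\xi$ moves further than $D$. Undo these moves, and let $\omega y_b$ be the mass that still moves from $x_b$ to the right of $x_b+d_b$. Then $\sum_bC_by_b\le A$.

For $t\in(0,T]$, the probability of a loss of at least $t/T$ now lies between $u_*$ and $u_*+\omega(\chi+\phi_y)(t)$. The modified risk is thus at most $\Lambda(y)\le\Lambda^*$. Undoing the long moves changed these probabilities by at most $\xi$, and $h$ is Lipschitz near $u_*$. This proves (10).

*Step 3: Consequences.* By Lemma 3, $Q^*\ge\mu\binom q2$ if the selection problem has a solution, and $Q^*\le\mu\big(\binom q2-\tfrac34\big)$ otherwise. Take a sufficiently large moderate $1/\omega$. By (9) and (10), knowing $v(\varepsilon)$ within

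$$
\delta=\frac{\omega^2h_2\,\mu}{10T}
$$

decides the selection problem. Here $1/\delta$ is moderate. The instance and the decision threshold are computed to the required precision in time polynomial in $q$ and $m$, with $h_1$ and $h_2$ obtained by finite differences.

If every $E_{ij}$ is the adjacency matrix of a given graph, the selection problem asks for a clique of size $q$. This is NP-hard, which gives i). It is also W[1]-hard in the parameter $q$ (Downey and Fellows 1995). An algorithm as in ii) would solve it in time polynomial in $2^qm$, which gives ii).

For iii), split a graph on $q^2$ vertices into $q$ groups of size $q$. Let $[m]$, with $m=3^q$, index the 3-colourings of a group, and let $E_{ij}$ test whether the colouring of groups $i$ and $j$ together is proper. Then $\log(S/\delta)$ is of order $q$, so an algorithm as in iii) would decide 3-colourability in time $2^{o(q^2)}$. This contradicts the ETH (Impagliazzo et al. 2001). ∎

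Theorem 3 concerns the dependence on the accuracy. For each fixed $\delta$, replacing $h$ by a piecewise linear interpolation and applying Theorem 1 i) takes polynomial time.

## 6. Conclusion

For regular distortions, and assuming FPT ≠ W[1], the worst-case signed Choquet integral over a multivariate transport ball is efficiently computable exactly when the distortion is piecewise concave. With one convex arc, which includes the inverse-S shape, the penalized problem is supermodular. This makes the sharp concave upper bound computable, together with near-worst-case models at the budgets that it selects.

We have not optimized the degrees of the polynomial running times. Two questions remain open: whether the penalized problem is tractable with two or more convex arcs, and whether the quasi-polynomial lower bound of Theorem 3 is attained.

## Appendix. General Reference Distributions

The last statement of Theorem 1 follows by applying the algorithms to an empirical distribution. The reason is that only the one-dimensional loss is discretized, as in the lower complexity adaptation principle of Hundrieser et al. (2024).

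**Lemma 4 (Sampling).** *Let $\hat v$ be the worst-case risk for the empirical distribution of $N$ independent copies of $X$. For every integer $K\ge1$, with probability at least $1-2(K+1)^{K+2}e^{-2N/K^2}$,*

$$
\sup_{\varepsilon>0}|\hat v(\varepsilon)-v(\varepsilon)|\le5LK^{-\alpha}.
$$

*On this event, the same bound holds for $w$ and $\bar v$.*

**Proof.** Let $c_k(x):=\inf\{c(z,x)\mid\lfloor Kg(z)\rfloor=k\}$. The infimum may be taken over a countable dense subset of the level set, so $c_k$ is measurable and has measurable near-minimizers. For every $x$, at least one $c_k(x)$ is zero.

Let $\mathcal D(\varepsilon)$ be the closure of the set of laws of random variables $\Gamma\in\{0,\dots,K\}$ that can be coupled with $X$ so that $\mathbb E[c_\Gamma(X)]\le\varepsilon$. This set is convex and compact. By (2) and (3), $v(\varepsilon)$ is within $LK^{-\alpha}$ of the maximum of $I_h(\Gamma/K)$ over $\mathcal D(\varepsilon)$.

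For $\pi\in[0,1]^{K+1}$, the support function of $\mathcal D(\varepsilon)$ at $\pi$ is concave and non-decreasing in $\varepsilon$. It therefore equals its Lagrangian bound,

$$
\inf_{\lambda>0}\big\{\lambda\varepsilon+\mathbb E[f_{\pi,\lambda}(X)]\big\},\qquad f_{\pi,\lambda}(x):=\max_k\{\pi_k-\lambda c_k(x)\}\in[0,1].
$$

Rounding $\pi$ to the grid of mesh $1/K$ changes $f_{\pi,\lambda}$ by at most $1/(2K)$. For each grid point, $f_{\pi,\lambda}$ is continuous and non-increasing in $\lambda$. We can thus choose $K+1$ of these functions, including the limits at $\lambda=0$ and $\lambda=\infty$, such that consecutive ones have expectations at most $1/K$ apart and every other one lies between two consecutive ones.

By Hoeffding's inequality, with the stated probability all $(K+1)^{K+2}$ chosen functions have empirical means within $1/K$ of their expectations. Every $f_{\pi,\lambda}$ then has an error of at most $3/K$. The same holds for the support functions of $\mathcal D(\varepsilon)$ and its empirical version, for all $\varepsilon$ simultaneously.

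The total variation distance between two laws $\nu,\nu'$ is $\max_{\pi\in[0,1]^{K+1}}\pi\cdot(\nu-\nu')$. By the minimax theorem, the two convex sets are therefore within Hausdorff distance $3/K$ in total variation. Hence (2) gives

$$
|\hat v(\varepsilon)-v(\varepsilon)|\le2LK^{-\alpha}+L(3/K)^\alpha\le5LK^{-\alpha}.
$$

Finally, the operations that produce $w$ and $\bar v$ from $v$ do not increase uniform distances. ∎
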